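# Location Trace Privacy Under Unknown Markov Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Inferential privacy protects a location trace from an adversary who exploits the dependence between its points. Existing mechanisms must be told what that dependence is, or how quickly it fades. We show that neither is needed for a broad class of Markov priors. Suppose a trace of $n$ points follows an arbitrary route and wanders within distance $r$ of it according to a hidden Markov chain. We construct a single additive noise distribution, with mean squared error $r^2n^{o(1)}$ per point, that gives Rényi conditional inferential privacy against every lazy or continuous-time reversible chain whose stationary probabilities are at least $\exp(-n^{o(1)})$. Reversibility can be dropped for chains with $n^{o(1)}$ states. There is no mixing assumption, and every secret of prior probability at least $\exp(-n^{o(1)})$ is protected. In contrast, even against three-state chains, log-concave noise needs error $\Omega(r^2\sqrt n)$, and additive noise with a max divergence guarantee needs error $\Omega(r^2n)$.

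## 1 Introduction

A phone that reports its position every few seconds reveals much more than its owner's route. Small movements around the route show which building was entered and how long the visit lasted. We would like to perturb the trace on the device so that the route remains useful and these details stay private. The obstacle is dependence: a long visit gives the adversary many noisy looks at the same fact.

Meehan and Chaudhuri (2021) formalize this problem as *Conditional Inferential Privacy* (CIP), a Rényi divergence version of Pufferfish privacy (Kifer and Machanavajjhala, 2014). They design Gaussian noise for Gaussian process priors with a known kernel and an arbitrary mean. They leave other priors and other secrets to future work.

Some restriction on the prior is unavoidable (Kifer and Machanavajjhala, 2011). Still, a user can hardly know which model an adversary has fitted. We therefore ask whether one noise distribution can resist essentially all Markov models of movement. Three familiar approaches fall short.

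**Approach A: protect the trace as a group.** Independent Gaussian noise can hide every displacement of every point by at most $r$. This needs no model, but its error per point is of order $r^2n$.

**Approach B: calibrate to the mixing time.** The Markov Quilt Mechanism (Song et al., 2017) protects only the window of points that a secret can influence. It is effective when the chain forgets quickly. For a slow chain, or an unknown mixing time, the window is the whole trace.

**Approach C: correlate the noise.** Following Meehan and Chaudhuri, one can optimize the covariance of Gaussian noise. This hides a change in the trace's mean. A Markov secret can also change its variance, as when a user sits still in one place and paces in another. We will see that no choice of covariance hides this with error $o(r^2\sqrt n)$.

The last failure suggests making the variance of the noise random too. But the adversary can then study how the variance fluctuates, how those fluctuations fluctuate, and so on. Our mechanism defeats all of these attacks together.

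**Contributions:**

- We construct one data-independent noise distribution with error $r^2\exp(O(\sqrt{\log n\log\log n}))$ per point. It gives CIP, at any fixed privacy level, against all lazy or continuous-time reversible hidden chains with stationary probabilities at least $1/\mathrm{poly}(n)$. The best previous bound we know for this class is that of Approach A. The general theorem also allows nonreversible chains, much larger state spaces and changes of dynamics along the route.
- We show that the same noise protects all secrets that are not extremely improbable. These include secrets about the entire trace, such as whether the user ever entered a clinic.
- We prove that the two unusual features of the result are necessary. Log-concave noise needs error $\Omega(r^2\sqrt n)$. Replacing Rényi divergence by max divergence forces error $\Omega(r^2n)$ for every additive noise. Thus the Rényi relaxation in CIP changes the achievable error from at least linear to subpolynomial.

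The upper bound is asymptotic. Its constants are far too large for deployment.

## 2 Preliminaries and Problem Setting

A trace is $X=(X_0,\dots,X_{n-1})$ with $X_t\in\mathbb R^2$. The user releases $Z=X+G$, where the noise $G$ is independent of $X$. Its *error* is $\frac1n\sum_t\mathbb E\|G_t\|_2^2$, which is the same for every input trace. We take $n=2^J\ge4$. Other lengths are handled by extending the trace and discarding the extra outputs. Logarithms are natural.

### 2.1 Secrets and Privacy Loss

A *basic secret* is an event $\{X_t=x\}$, and a *compound secret* is an intersection of basic secrets. The Rényi divergence of order $\lambda$ is

$$D_\lambda(\nu\,\|\,\nu')=\frac1{\lambda-1}\log\mathbb E_{\nu'}\Big(\frac{d\nu}{d\nu'}\Big)^\lambda .$$

It is nondecreasing in $\lambda$, and $D_\infty$ is the max divergence. A mechanism satisfies $(\varepsilon,\lambda)$-CIP for a class of priors if, under each prior in the class,

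$$D_\lambda\big(\mathrm{Law}(Z\mid E)\,\|\,\mathrm{Law}(Z\mid E')\big)\le\varepsilon \tag{1}$$

for all designated pairs of secrets $E,E'$ of positive probability. For basic secrets these are $\{X_t=x\}$ and $\{X_t=x'\}$ with $\|x-x'\|_2\le r$. Our lower bounds use only these pairs. Our upper bound allows arbitrary events.

### 2.2 Markov Priors

Fix $\kappa\ge1$ and $0<\beta\le1$.

**Definition 2.1** *Smooth transitions.* A transition matrix $P$ on a finite set is $(\kappa,\beta)$-smooth if it has a stationary distribution $\pi$ with $\min_y\pi(y)\ge\beta$ such that, in operator norm on $L^2(\pi)$,

$$\|P^t-P^{t+1}\|\le\kappa/t\qquad\text{for all }t\ge1. \tag{2}$$

Condition (2) is known as the Ritt condition. It does not require mixing: the identity matrix satisfies it. Call $P$ *lazy* if its diagonal entries are at least $1/2$.

**Proposition 2.2** *Common chains are smooth:* Let $P$ be lazy, or let it be a continuous-time chain sampled at regular intervals. Let $\pi>0$ be stationary for the chain. If the chain is reversible with respect to $\pi$, then (2) holds with $\kappa=1$. In general it holds with $\kappa=10m$, where $m$ is the number of states.

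**Definition 2.3** *Markov prior class.* The class $\Theta(r,\kappa,\beta)$ consists of the laws of

$$X_t=\mu_t+W_t,\qquad W_t=f_t(Y_t).$$

Here the *route* $\mu$ is any deterministic sequence in $\mathbb R^2$. The hidden chain $Y=(Y_0,\dots,Y_n)$ has any initial distribution, and moves from $Y_t$ to $Y_{t+1}$ by a $(\kappa,\beta)$-smooth matrix $P_t$. The maps $f_t$ take values in the disc of radius $r$ about the origin. The pair $(P_t,f_t)$ changes at most $\kappa$ times.

We call $W$ the *wander*. As in the Gaussian classes of Meehan and Chaudhuri, the route is unrestricted. The adversary may know the route and the dynamics. The mechanism knows neither.

## 3 Conditional Inferential Privacy Without a Known Prior

Our main theorem says that $W+G$ behaves almost like a copy of $G$ independent of the hidden chain. All proofs are in the Appendix.

**Theorem 3.1** *Universal noise:* Let $0<\gamma\le1/4$ and $B=\lceil C_0\kappa\gamma^{-1}\log(n/\beta)\rceil$, where $C_0$ is a sufficiently large absolute constant. There is a mean-zero noise $G$, whose law depends only on $n$, $r$ and $B$, with

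$$\max_t\mathbb E\|G_t\|_2^2\le r^2B^{288}\exp\big(51\sqrt{\log n\log B}\big) \tag{3}$$

and the following property. For every prior in $\Theta(r,\kappa,\beta)$ and all bounded measurable $g,\psi\ge0$,

$$e^{-\gamma}\|g(Y)\|_{\frac1{1+\gamma}}\|\psi(G)\|_{\frac1{1+\gamma}}
\le\mathbb E\big[g(Y)\psi(W+G)\big]
\le e^{\gamma}\|g(Y)\|_{\frac1{1-\gamma}}\|\psi(G)\|_{\frac1{1-\gamma}}, \tag{4}$$

where $\|V\|_p=(\mathbb E|V|^p)^{1/p}$.

With $\gamma=0$, (4) would say that $W+G$ is independent of $Y$ and distributed as $G$. For small $\gamma$ it gives CIP.

**Corollary 3.2** *All secrets at once:* Let $2\le\lambda\le1/(2\gamma)$. Under every prior in $\Theta(r,\kappa,\beta)$, any two events $E,E'$ determined by $Y$, each of probability at least $p$, satisfy

$$D_\lambda\big(\mathrm{Law}(Z\mid E)\,\|\,\mathrm{Law}(Z\mid E')\big)\le3\gamma\log(e/p).$$

In particular, taking $\gamma=\min\{1/(2\lambda),\ \varepsilon/(3\log(e/\beta))\}$ gives (1) for all secrets of probability at least $\beta$. The error is $r^2n^{o(1)}$ whenever $\kappa$, $\lambda$, $1/\varepsilon$ and $\log(1/\beta)$ are at most $n^{o(1)}$.

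For a time-homogeneous chain started from $\pi$, every possible basic secret has probability at least $\beta$. So the corollary gives $(\varepsilon,\lambda)$-CIP for all basic secrets simultaneously. For fixed $\kappa,\lambda,\varepsilon$ and $\beta=1/\mathrm{poly}(n)$, the error is $r^2\exp(O(\sqrt{\log n\log\log n}))$.

### 3.1 Properties

**Side information:** An adversary who has learned an event $E_0$ compares $E\cap E_0$ with $E'\cap E_0$. Corollary 3.2 applies to this pair, and its bound grows only logarithmically as the probabilities fall.

**Uncertain routes:** If the route is random and independent of $Y$, adding it to $W+G$ is post-processing. The corollary therefore still holds for secrets about $Y$, whatever the law of the route.

## 4 The Privacy Mechanism

Adding an independent random vector to the noise adds its cumulants to those of the noise. If the noise's cumulants are themselves random parameters, the addition merely shifts those parameters. The shift depends on the hidden chain, so it must be hidden in turn by randomizing the cumulants of the parameters.

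We organize this recursion on a binary tree of time intervals. Two facts keep it affordable. Each new shift is a product of small quantities, so the recursion can be truncated. Also, conditional means of a smooth chain are close to piecewise polynomials, so a long interval needs few parameters.

**Parameters.** Set

$$\Lambda=B^8,\qquad K=1+\Big\lceil\sqrt{\log n/\log\Lambda}\Big\rceil,\qquad s_d=\Lambda^{-3d(3K-d)},\qquad R_j=2(J-j+1)B^4 .$$

A *level-$j$ interval* is a dyadic block of $2^j$ times. Its halves are $I^-$ and $I^+$. The *root* is the level-$J$ interval.

**Piecewise polynomials.** Call a dyadic block of $\{0,\dots,2^h-1\}$ *admissible* if it is a singleton, or if at least $B$ times its length lies on each side of it. The maximal admissible blocks form a partition. Let $V_h$ be the space of functions that are polynomials of degree less than $B$ on each block of this partition. In particular, $V_0=\mathbb R$.

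Fix a basis of $V_h$, and choose $\dim V_h$ positions that maximize the absolute determinant of its evaluation matrix. The *coordinates* of $v\in V_h$ are its values at these positions. Let $\Pi_h$ be interpolation onto $V_h$ at these positions.

**States.** We define sets of *labels* $\mathcal M_j$ and state spaces $H_j$ recursively. The set $\mathcal M_0$ has two labels of degree 1, one for each spatial axis. Put

$$H_j=\bigoplus_{i\le j}\ \bigoplus_{a\in\mathcal M_i}V_{j-i}.$$

Thus the state of a level-$j$ interval assigns a number to each label in $\mathcal M_i$ and each level-$i$ subinterval. Let $\|\cdot\|_\infty$ be the largest absolute value of these numbers. Densities, inner products and $\|\cdot\|_1$ refer to coordinates. Each coordinate inherits the degree of its label.

For $j\ge1$, introduce a variable $w_b$ for each coordinate $b$ of $H_{j-1}\times H_{j-1}$. A monomial $w^\alpha$ has *order* $|\alpha|=\sum_b\alpha_b$ and *degree* $\deg\alpha=\sum_b\alpha_b\deg b$. The new labels are

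$$\mathcal M_j=\{\alpha:\ |\alpha|\ge2,\ \deg\alpha\le K\}.$$

A state $\theta\in H_j$ has two roles. Its components with labels from earlier levels split into left and right halves, giving $A\theta\in H_{j-1}\times H_{j-1}$ (Lemma 7.1). Its remaining components are scalars $\theta_\alpha$, which specify a change of cumulants

$$c(\theta)=\sum_{\alpha\in\mathcal M_j}\Lambda^{-2\deg\alpha}\theta_\alpha w^\alpha .$$

Both $A$ and $c$ are linear. Write $\hat\theta=\theta/\max\{1,\|\theta\|_\infty/R_j\}$ for the clipped state.

**Noise with adjustable cumulants.** Let $\phi(x)\propto\prod_b\operatorname{sech}x_b$ be the product hyperbolic secant density. For a power series $u(w)$, let $[u]$ be the sum of its terms of order at most $B$. Define the Edgeworth-type perturbation

$$p_c=[e^{c}](-\partial)\,\phi ,$$

where each $w_b$ is replaced by $-\partial/\partial x_b$. Lemmas 7.2 and 7.3 show that $p_{c(\hat\theta)}$ is always a positive probability density.

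**Algorithm 1: Universal Noise**

*Input:* $n,r,B$. *Output:* $G$.

1. Draw the coordinates of $U_{\rm root}\in H_J$ from $\phi$.
2. For $j=J,\dots,1$ and each level-$j$ interval $I$, draw $x_I$ from $p_{c(\hat U_I)}$ and set $(U_{I^-},U_{I^+})=A\hat U_I+x_I$.
3. Return $G_t=(r/s_1)\,(U_{\{t\}}-\mathbb EU_{\{t\}})$ for each time $t$.

## 5 Limits of Simpler Mechanisms

Could a conventional noise distribution do as well? The next theorem rules this out using only three hidden states.

**Theorem 5.1** *Lower bounds:* Let $G$ have error $r^2\sigma^2$. Suppose $X+G$ satisfies $(\varepsilon,\lambda)$-CIP, with $\lambda\ge2$, for basic secrets under all stationary lazy reversible three-state priors in $\Theta(r,1,1/4)$. Put $\chi=e^\varepsilon-1$.

1. If $G$ is log-concave, then $1+\sigma^2\ge\frac12\sqrt{n/\chi}$.
2. If $G$ is uncorrelated across time, then $\sigma^2\ge n/\chi$.
3. If $\lambda=\infty$, then $1+\sigma^2\ge n/(220\varepsilon)$.
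4. In all cases, $\sigma^2\ge(\log_2n)/(64\chi)$.

Part 1 covers Gaussian noise with any covariance, every linear transformation of Laplace noise, and noise with density proportional to $e^{-\|x\|}$ for any norm. Part 4 shows that the factor $n^{o(1)}$ cannot be replaced by a constant.

Smoothness cannot simply be dropped either. Without (2), error $\Omega(r^2n/\chi)$ is necessary even for $\beta=1/(2n)$ (Appendix 7.2.4).

## 6 Discussion

**Related Work.** The closest works are Meehan and Chaudhuri (2021), whose release model and privacy definition we use, and Song et al. (2017). The latter's general bounds for Markov chains depend on the smallest stationary probability and on a spectral gap. We retain the first parameter and remove the second. Chakrabarti et al. (2022) find optimal independent randomization for a known binary chain.

Pierquin et al. (2024) calibrate general additive noise for Rényi Pufferfish privacy through Wasserstein distances. In our class, the Euclidean Wasserstein distance between conditional laws can be of order $r\sqrt n$, so their Gaussian calibration gives the error of Approach A. Yang et al. (2026) sharpen Gaussian calibration for given scalar Gaussian and mixture priors. Deng and Vidyashankar (2026) obtain total variation guarantees for statistics of Markov processes, with noise governed by how quickly the chain forgets.

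Several of our ingredients are classical. Noise on a dyadic tree comes from continual counting (Dwork et al., 2010; Chan et al., 2011), and polynomial compression of distant effects from the fast multipole method (Greengard and Rokhlin, 1987). Making conditional cumulants linear in a state is the idea behind affine processes (Duffie et al., 2003). Our labels resemble the cumulant forests of Friz et al. (2022).

Inequality (4) is a forward and reverse hypercontractive inequality, and we adapt the usual tensorization argument (Ahlswede and Gács, 1976; Mossel et al., 2013). Protecting every fixed predicate is in the spirit of entropic security (Dodis and Smith, 2005). The new element is one noise law for which these inequalities hold uniformly over the chain.

**Conclusion.** A Markov wander around an arbitrary route can be hidden at subpolynomial cost, without knowing its dynamics or its mixing time. With additive noise, this requires both a relaxation of max divergence and a departure from log-concavity.

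The guarantee concerns one release of a trace. It assumes a bounded wander, so it complements the Gaussian process results and does not contain them. The optimal error between $\log n$ and $\exp(O(\sqrt{\log n\log\log n}))$ remains open, as does a construction with practical constants.

## 7 Appendix

Put $T=18B$. We choose $C_0$ so that the first two inequalities below hold. The others follow from the definitions of $K$ and $s_d$.

$$\begin{gathered}B\ge100\kappa J/\gamma,\qquad 2^{-B}\le\beta n^{-3}\Lambda^{-6},\qquad 2\le K\le B,\\ \Lambda^K\le n\Lambda^3,\qquad\Lambda^{K^2}\ge n\Lambda,\qquad s_d\le\min\{s_1,\Lambda^{-6Kd}\}\quad(1\le d\le K).\end{gathered}\tag{5}$$

For a power series $u=\sum_\alpha u_\alpha w^\alpha$, let $\|u\|=\sum_\alpha|u_\alpha|(2T)^{|\alpha|}$. This norm is submultiplicative.

### 7.1 Derivation of the Mechanism

**Lemma 7.1** *Interpolation:* Let $h\le J$. Then $\dim V_h\le B^3$, and every $v\in V_h$ has $\|v\|_\infty$ at most $B^3$ times its largest absolute coordinate. In particular, $\|\Pi_h\|_{\infty\to\infty}\le B^3$. For $h\ge1$, restriction to either half maps $V_h$ into $V_{h-1}$.

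*Proof.* The case $h=0$ is immediate. For $h\ge1$, each maximal admissible block is half of an inadmissible block. There are at most $2B$ inadmissible blocks of each length. So there are at most $4Bh$ maximal blocks, and $\dim V_h\le4B^2J\le B^3$.

By Cramer's rule and maximality of the determinant, each Lagrange basis function is bounded by 1. This gives the norm bounds.

A block admissible within a half is admissible within the whole, and so lies in one of its maximal admissible blocks. This proves the last claim. ∎

**Lemma 7.2** *Counting labels:* Summing over all labels, $\sum_a\Lambda^{-\deg a}\le3/\Lambda$. Each $H_j\times H_j$ has at most $\Lambda^K$ coordinates. Moreover, $\|c(\theta)\|\le3\|\theta\|_\infty/\Lambda$, and $\|c(\hat\theta)\|\le1/4$.

*Proof.* Level 0 contributes $2/\Lambda$. Suppose the levels below $j$ contribute at most $3/\Lambda$. Then the coordinates of $H_{j-1}\times H_{j-1}$ satisfy

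$$\sum_b\Lambda^{-\deg b}\le z:=6B^3/\Lambda\le1/2 .$$

So level $j$ contributes at most $\sum_{k\ge2}z^k\le72B^6/\Lambda^2\le1/(J\Lambda)$. Adding these contributions over at most $J$ levels closes the induction.

The displayed bound then holds for every $H_j\times H_j$. It gives the coordinate count because degrees are at most $K$. The bounds on $c$ follow from $(2T)^{|\alpha|}\le\Lambda^{\deg\alpha}$ and $R_j\le B^5$. ∎

**Lemma 7.3** *Adding cumulants:* Let $c,c'$ have no constant term and norms at most $1/4$.

(a) $p_c$ is a probability density, and $0.7\phi\le p_c\le1.3\phi$.

(b) $|\log p_{c'}(x')-\log p_c(x)|\le2T\|x'-x\|_1+2\|c'-c\|$.

(c) Let $\xi$ be a random vector with $\|\xi\|_1\le1/(20T)$, and let $\Gamma(w)=\log\mathbb Ee^{\langle w,\xi\rangle}$. For every $x$,

$$\Big|\frac{\mathbb E\,p_{c'}(x-\xi)}{p_c(x)}-1\Big|\le3\|c'+\Gamma-c\|+3\cdot2^{-B}.$$

*Proof.* For real $x$ and complex $|z|\le1/3$,

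$$\Big|\frac{\cosh(x+z)}{\cosh x}-1\Big|=|\cosh z-1+\tanh x\sinh z|\le e^{1/3}-1<\frac12 .$$

Cauchy's estimate gives $|\operatorname{sech}^{(k)}x|\le6^kk!\operatorname{sech}x$. Hence every polynomial $u$ of order at most $3B$ satisfies

$$|u(-\partial)\phi|\le\phi\sum_\alpha|u_\alpha|T^{|\alpha|}\le\|u\|\,\phi . \tag{6}$$

Now $\|e^c-1\|\le e^{1/4}-1<0.3$, and derivatives of $\phi$ integrate to zero. This proves (a).

By (6), $|\partial_bp_c|\le1.3T\phi$. Also $|p_c-p_{c'}|\le\|e^c-e^{c'}\|\phi\le1.3\|c-c'\|\phi$. Together with (a), these prove (b).

For (c), we have $\|\langle w,\xi\rangle\|\le1/10$. So $\|e^\Gamma-1\|\le0.11$ and $\|\Gamma\|\le0.12$. Expand $p_{c'}(x-\xi)$ in $\xi$ to order $B$. By (6) and the bound $\phi(x-t\xi)\le e^{\|\xi\|_1}\phi(x)$ for $0\le t\le1$, the Taylor remainder is at most

$$1.3\,(T\|\xi\|_1)^{B+1}e^{\|\xi\|_1}\phi(x)\le0.1\cdot2^{-B}\phi(x).$$

The expectation of the Taylor polynomial is $([e^\Gamma][e^{c'}])(-\partial)\phi(x)$.

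The difference $[e^\Gamma][e^{c'}]-[e^{\Gamma+c'}]$ consists of the terms of order greater than $B$ in a polynomial of norm at most $1.5$. By the first inequality of (6), it contributes at most $1.5\cdot2^{-B}\phi(x)$. Finally, $\|e^{\Gamma+c'}-e^c\|\le1.5\|\Gamma+c'-c\|$. Add the three errors and use $p_c\ge0.7\phi$. ∎

### 7.2 Proof of Results

#### 7.2.1 Proof of Proposition 2.2

In the reversible case, $P$ is self-adjoint with spectrum in $[0,1]$, where $z^t(1-z)\le1/t$.

For the general case we use the theorem of Crouzeix and Palencia (2017): for a matrix $M$ and an entire function $F$, the norm $\|F(M)\|$ is at most $1+\sqrt2$ times the maximum of $|F|$ on the numerical range of $M$.

Let $Q$ be any transition matrix with stationary law $\pi$. The flow $\pi(y)Q(y,y')$ is a nonnegative combination of cycles of length at most $m$. A cycle contributes $\omega=\sum_k\overline{g_k}(g_k-g_{k+1})$ to $\langle g,(\mathrm{Id}-Q)g\rangle_\pi$. Subtracting a constant from $g$ does not change $\omega$, so we may take $g_1=0$. Then

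$$|\omega|\le\Big(\sum_k|g_k-g_{k+1}|\Big)^2\le m\sum_k|g_k-g_{k+1}|^2=2m\operatorname{Re}\omega .$$

Thus the numerical range of $\mathrm{Id}-Q$ lies in the convex cone $|\omega|\le2m\operatorname{Re}\omega$.

If $P$ is lazy, then $2P-\mathrm{Id}$ is a contraction, so each $z$ in the numerical range of $P$ has $|z|^2\le\operatorname{Re}z$. Hence $|1-z|\le2m(1-|z|^2)\le4m(1-|z|)$, and $|z^t(1-z)|\le4m/t$.

In continuous time, $P=e^{-a(\mathrm{Id}-Q)}$ for some $a>0$ and such a $Q$. On the cone, $|e^{-t\omega}(1-e^{-\omega})|\le|\omega|e^{-t\operatorname{Re}\omega}\le2m/t$.

In both cases the cited theorem gives (2) with $\kappa=10m$. ∎

#### 7.2.2 Proof of Theorem 3.1

**Utility.** Each coordinate of $U_{\{t\}}$ is the sum of a variable bounded by $R_1$ and a coordinate of some $x_I$. The latter has second moment at most 4, by Lemma 7.3(a). Hence

$$\mathbb E\|G_t\|_2^2\le2r^2(R_1+2)^2s_1^{-2}\le r^2\Lambda^{18K}.$$

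Since $K\le2+\sqrt{\log n/\log\Lambda}$, this gives (3).

For (4), fix a prior. We will express $W$ as a shift of the entire tree of states, and then show that this shift is almost invisible at almost every node. The centering in step 3 of the algorithm can be absorbed into $\psi$, so we omit it.

**Step 1: lifting the wander to the tree.** The *ends* of $I=\{t,\dots,t+2^j-1\}$ are $(Y_t,Y_{t+2^j})$. Write $\mathbb E_I$ for expectation given these ends. We recursively define $F_a(I)\in\mathbb R$, for $a\in\mathcal M_j$, and $S_I\in H_j$. Both are functions of the ends.

At level 0, let $F_a(\{t\})$ be coordinate $a$ of $(s_1/r)W_t$. At level $j\ge1$, put

$$S_I'=(S_{I^-},S_{I^+}),\qquad\Gamma_I(w)=\log\mathbb E_Ie^{\langle w,S_I'\rangle},$$

and let $F_\alpha(I)$ be $\Lambda^{2\deg\alpha}$ times the coefficient of $w^\alpha$ in $\Gamma_I$.

At any level $j$, and for $a\in\mathcal M_i$ with $i\le j$, let $I_0,I_1,\dots$ be the level-$i$ subintervals of $I$. Set

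$$v_{I,a}(l)=\mathbb E_IF_a(I_l),\qquad S_I=(\Pi_{j-i}v_{I,a})_a .$$

By construction, $c(S_I)$ is exactly the part of $\Gamma_I$ of order at least 2 and degree at most $K$.

**Lemma 7.4** *Small shifts:* We have $|F_a(I)|\le s_{\deg a}$ and $\|S_I\|_\infty\le B^3s_1$. The part of $\Gamma_I$ of degree greater than $K$ has norm at most $\Lambda^{-K^2}$.

*Proof.* The first bound holds at level 0. Assume it below level $j$. Each coordinate $b$ of $S_I'$ is a conditional expectation of some $F_a$ of the same degree, so it is bounded by $s_{\deg b}$.

Fix $\alpha\in\mathcal M_j$ of degree $d$, with factors of degrees $d_1,\dots,d_{|\alpha|}$. Set the variables absent from $\alpha$ to zero. At most $K$ variables remain. On the polydisc $|w_b|\le1/(3Ks_{\deg b})$ we have $|\langle w,S_I'\rangle|\le1/3$, so $\Gamma_I$ is analytic and bounded by 1. By Cauchy's estimate, the coefficient of $w^\alpha$ has absolute value at most $(3K)^{|\alpha|}\prod_ks_{d_k}$.

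Since $|\alpha|\ge2$, we have $d^2-\sum_kd_k^2=\sum_kd_k(d-d_k)\ge d$. Therefore

$$\prod_ks_{d_k}=s_d\Lambda^{-3(d^2-\sum_kd_k^2)}\le s_d\Lambda^{-3d}.$$

As $3K\le\Lambda$, this gives $|F_\alpha(I)|\le s_d$. Lemma 7.1 now bounds $S_I$.

For the last claim use the submultiplicative norm $\|u\|_*=\sum_\alpha|u_\alpha|(2T)^{|\alpha|}\Lambda^{K\deg\alpha}$. By (5) and Lemma 7.2,

$$\|\langle w,S_I'\rangle\|_*\le2T\Lambda^K\Lambda^{-5K}\le1/10 .$$

Hence $\|\Gamma_I\|_*\le1$, which implies the claim. ∎

**Step 2: conditional means are smooth.** Call a level-$j$ interval, with $j\ge1$, *homogeneous* if $(P_t,f_t)$ is a constant $(P,f)$ on it. At most $\kappa J$ such intervals fail to be homogeneous. Call a homogeneous interval *rare* if its ends $(y,y')$ satisfy $P^{2^j}(y,y')<2^{-B}$.

**Lemma 7.5** *Matching means:* If $I$ is homogeneous and not rare, every coordinate of $\mathbb E_IS_I'-AS_I$ has absolute value at most $2^{-B}$.

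*Proof.* Take a coordinate with label $a\in\mathcal M_i$, where $i<j$. By the Markov and tower properties, its value in $\mathbb E_IS_I'$ is $v_{I,a}(l)$ for the corresponding position $l$. Its value in $AS_I$ is $(\Pi_{j-i}v_{I,a})(l)$. We must bound this interpolation error.

Put $Q=P^{2^i}$ and $L=2^{j-i}$. By homogeneity, $F_a(I_l)$ is the same function $F_a(y,y')$ of the ends of $I_l$ for every $l$. Define the matrix $\mathsf F(y,y')=Q(y,y')F_a(y,y')$, taken to be zero where $Q$ is zero. Since $|F_a|\le1$, its norm on $L^2(\pi)$ is at most 1. If $I$ has ends $(y,y')$, then

$$v_{I,a}(l)=\frac{M(l)(y,y')}{Q^L(y,y')},\qquad M(l)=Q^l\,\mathsf F\,Q^{L-1-l}.$$

Summing $2^i$ instances of (2) gives $\|Q^t(Q-\mathrm{Id})\|\le\kappa/t$. Splitting $Q^t$ into $k$ factors then gives

$$\|Q^t(Q-\mathrm{Id})^k\|\le(2\kappa k/t)^k\qquad(t\ge k\ge1).$$

The $B$-th forward difference of $M$ is

$$\Delta^BM(l)=\sum_{k=0}^B(-1)^{B-k}\binom Bk\,Q^l(Q-\mathrm{Id})^k\,\mathsf F\,(Q-\mathrm{Id})^{B-k}Q^{L-1-l-B}.$$

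Consider an admissible block of length $\omega>B$. If $l$ and $l+B$ lie in it, both outer exponents are at least $B\omega$. So $\|\Delta^BM(l)\|\le(4\kappa/\omega)^B$. By Newton's forward difference formula, $M$ differs on the block from a matrix polynomial of degree less than $B$ by at most

$$\binom\omega B(4\kappa/\omega)^B\le(4e\kappa/B)^B\le8^{-B}.$$

On blocks of length at most $B$, such a polynomial fits exactly.

Matrix entries are bounded by $1/\beta$ times the operator norm, and $Q^L(y,y')\ge2^{-B}$. So $v_{I,a}$ is uniformly within $4^{-B}/\beta$ of an element of $V_{j-i}$. By Lemma 7.1 and (5), its interpolation error is at most $(1+B^3)4^{-B}/\beta\le2^{-B}$. ∎

**Step 3: local likelihood ratios.** Write $U_I'=(U_{I^-},U_{I^+})$. Its density given $U_I=\theta$ is $q_j(\theta,\theta')=p_{c(\hat\theta)}(\theta'-A\hat\theta)$. Define

$$\ell_\star=\frac{\phi(U_{\rm root}-S_{\rm root})}{\phi(U_{\rm root})},\qquad
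\ell_I=\frac{q_j(U_I-S_I,\,U_I'-S_I')}{q_j(U_I,U_I')},\qquad
\mathcal L=\ell_\star\prod_I\ell_I ,$$

where the product is over intervals of level at least 1. The tree $U$ is independent of $Y$, and the leaves of $(r/s_1)(U+S)$ are $G+W$. A translation of variables, with $Y$ fixed, gives

$$\mathbb E[g(Y)\psi(W+G)]=\mathbb E[\mathcal L\,g(Y)\psi(G)]. \tag{7}$$

Call a level-$j$ interval, with $j\ge1$, *large* if $\|U_I\|_\infty>R_j-1$. Put $\eta=1/\Lambda$.

**Lemma 7.6** *Local cancellation:* Every factor $\ell$ of $\mathcal L$ satisfies $|\log\ell|\le\eta$. If $I$ is homogeneous, not rare and not large, then, with $U$ held fixed,

$$|\mathbb E_I\ell_I-1|\le9\eta/n .$$

*Proof.* Radial clipping is 2-Lipschitz in any norm, and $A$ does not increase $\|\cdot\|_\infty$. So Lemmas 7.2, 7.3(b) and 7.4 give

$$|\log\ell_I|\le2T\Lambda^K\cdot3B^3s_1+12B^3s_1/\Lambda\le\eta .$$

The same bound applies to $\ell_\star$.

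If $I$ is not large, neither $U_I$ nor $U_I-S_I$ is clipped. With $x=U_I'-AU_I$ and $\xi=S_I'-AS_I$, we then have

$$\ell_I=\frac{p_{c(U_I)-c(S_I)}(x-\xi)}{p_{c(U_I)}(x)} .$$

Here $\|\xi\|_1\le2\Lambda^KB^3s_1\le1/(20T)$. Given the ends, $\xi$ has cumulant series $\Gamma=\Gamma_I-\langle w,AS_I\rangle$.

The series $\Gamma-c(S_I)$ consists of a linear part and terms of degree greater than $K$. Lemma 7.5 bounds the norm of the first by $2T\Lambda^K2^{-B}$, and Lemma 7.4 bounds the second. Lemma 7.3(c) and (5) yield

$$|\mathbb E_I\ell_I-1|\le3\big(2T\Lambda^K2^{-B}+\Lambda^{-K^2}+2^{-B}\big)\le9\eta/n .\qquad∎$$

**Step 4: exceptional intervals are few.** Let $N_Y$ count rare intervals and $N_U$ count large ones. They depend only on $Y$ and only on $U$, respectively. We claim

$$\mathbb Ee^{N_Y/J}\le2,\qquad\mathbb Ee^{N_U/J}\le2. \tag{8}$$

There are at most $1/\beta$ hidden states. Given the chain up to its left end, an interval is therefore rare with probability at most $2^{-B}/\beta\le n^{-3}$. The count $N_j$ of rare intervals at level $j$ satisfies $\mathbb Ee^{N_j}\le(1+en^{-3})^n\le2$. Hölder's inequality over the $J$ levels gives the first bound.

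Algorithm 1 makes $n$ draws. Given earlier draws, each has a coordinate outside $[-B,B]$ with probability at most $2\Lambda^Ke^{-B}\le(n\Lambda)^{-2}$. If all coordinates of $x_I$ lie in $[-B,B]$, both children have norm at most $R_j+B^4\le R_{j-1}-1$. This holds even when $I$ is large, because its state was clipped. Likewise, the root is not large if its coordinates lie in $[-B,B]$.

So $N_U$ is at most twice the number of exceptional draws, and $\mathbb Ee^{N_U}\le(1+e^2(n\Lambda)^{-2})^n\le2$. This proves (8).

**Step 5: from local to global.** We use the following elementary inequality.

**Lemma 7.7** *One step:* Let $y,x$ be independent random variables and let $\eta,\delta\le1/20$. Suppose $\ell=\ell(y,x)$ satisfies

$$|\log\ell|\le\eta,\qquad\mathbb E[\ell\mid y]=1,\qquad|\mathbb E[\ell\mid x]-1|\le\delta .$$

For $8\eta\le\tau\le1/2$ and bounded $g(y),\psi(x)\ge0$,

$$e^{-2\delta}\|g\|_{\frac1{1+\tau}}\|\psi\|_{\frac1{1+\tau}}\le\mathbb E[\ell g\psi]\le e^{2\delta}\|g\|_{\frac1{1-\tau}}\|\psi\|_{\frac1{1-\tau}}.$$

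*Proof.* We may normalize $\mathbb Eg=\mathbb E\psi=1$. Put $u=\mathbb E|g-1|$ and $v=\mathbb E|\psi-1|$, both at most 2. Since $\mathbb E[\ell\mid y]=1$,

$$\mathbb E[\ell g\psi]-1=\mathbb E[(\ell-1)(g-1)(\psi-1)]+\mathbb E[(\ell-1)\psi].$$

This has absolute value at most $2\eta uv+\delta\le1/2$. Hence $|\log\mathbb E[\ell g\psi]|\le2\eta(u^2+v^2)+2\delta$.

Let $D_p=(p-1)^{-1}\log\mathbb Eg^p$. For $p=1/(1\mp\tau)$, we have $\log\|g\|_p=\pm\tau D_p$. Monotonicity of Rényi divergence and Cauchy–Schwarz give

$$D_p\ge D_{1/2}\ge1-(\mathbb E\sqrt g)^2\ge u^2/4 .$$

The same holds for $\psi$ and $v$. Both claims follow because $\tau/4\ge2\eta$. ∎

Now reveal $Y$ and $U$ in $n$ steps. The first reveals $(Y_0,Y_n)$ and $U_{\rm root}$. Then visit the intervals of level at least 1 from the top down, revealing the hidden state at the midpoint of $I$ and the pair $U_I'$.

Given the past, the two newly revealed variables are independent. The midpoint's conditional law depends only on the ends of $I$. The factor $\ell_k$ of $\mathcal L$ belonging to step $k$ has mean 1 over the new noise variable, because its numerator is a probability density.

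So Lemma 7.7 applies at each step, with $\tau=\gamma/2$. We may take $\delta_k=9\eta/n$ if the interval is homogeneous, not rare and not large. At the first step and at all other intervals, take $\delta_k=2\eta$. Each $\delta_k$ is determined by the past. By (5),

$$2\sum_k\delta_k\le22\eta+4\eta\kappa J+4\eta(N_Y+N_U)\le0.3\gamma+4\eta(N_Y+N_U). \tag{9}$$

For an exponent $p$, define $g_k=\mathbb E[g^p\mid\text{first }k\text{ steps}]^{1/p}$, and define $\psi_k$ likewise. Here we allow $\psi$ to be any bounded nonnegative function of $U$. By independence, $g_k$ depends only on the revealed part of $Y$, and $\psi_k$ only on that of $U$. Lemma 7.7 shows that

$$g_k\psi_k\prod_{k'\le k}\ell_{k'}e^{-2\delta_{k'}}$$

is a supermartingale for $p=1/(1-\tau)$. With $e^{2\delta_{k'}}$ in place of $e^{-2\delta_{k'}}$, it is a submartingale for $p=1/(1+\tau)$.

Apply the first statement to $ge^{4\eta N_Y}$ and $\psi e^{4\eta N_U}$, and the second to $ge^{-4\eta N_Y}$ and $\psi e^{-4\eta N_U}$. Using (9),

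$$\begin{aligned}
\mathbb E[\mathcal Lg\psi]&\le e^{0.3\gamma}\,\|ge^{4\eta N_Y}\|_{\frac1{1-\tau}}\,\|\psi e^{4\eta N_U}\|_{\frac1{1-\tau}},\\
\mathbb E[\mathcal Lg\psi]&\ge e^{-0.3\gamma}\,\|ge^{-4\eta N_Y}\|_{\frac1{1+\tau}}\,\|\psi e^{-4\eta N_U}\|_{\frac1{1+\tau}}.
\end{aligned}$$

Since $4\eta/\tau\le1/J$, (8) gives $\|e^{4\eta N_Y}\|_{1/\tau}\le2^\tau$. Hölder's inequality therefore gives

$$\|ge^{4\eta N_Y}\|_{\frac1{1-\tau}}\le2^\tau\|g\|_{\frac1{1-\gamma}},\qquad
\|g\|_{\frac1{1+\gamma}}\le2^\tau\|ge^{-4\eta N_Y}\|_{\frac1{1+\tau}}.$$

The same bounds hold for $\psi$ and $N_U$. Finally, $e^{0.3\gamma}2^{2\tau}\le e^\gamma$, so (7) yields (4). ∎

#### 7.2.3 Proof of Corollary 3.2

Subtracting the route does not change a divergence. Let $L_E$ be the density of $\mathrm{Law}(W+G\mid E)$ with respect to $\mathrm{Law}(G)$. By (7) and Lemma 7.6, it exists and lies between $e^{-n\eta}$ and $e^{n\eta}$.

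Take $g=\mathbf 1_E$ in (4). Use $\psi=L_E^{(1-\gamma)/\gamma}$ in the upper bound and $\psi=L_E^{-(1+\gamma)/\gamma}$ in the lower bound. Rearranging gives

$$\mathbb E\,L_E(G)^{1/\gamma}\le e/p,\qquad\mathbb E\,L_E(G)^{-1/\gamma}\le e/p .$$

The same holds for $E'$. Since $2\lambda-1\le1/\gamma$, Hölder's inequality gives

$$\mathbb E\big[L_E(G)^\lambda L_{E'}(G)^{1-\lambda}\big]\le(e/p)^{\gamma(2\lambda-1)} .$$

Take logarithms, divide by $\lambda-1$, and use $(2\lambda-1)/(\lambda-1)\le3$. The claim about error follows from (3), because its hypotheses imply $\log B=o(\log n)$. ∎

#### 7.2.4 Proof of Theorem 5.1

Rescale so that $r=1$, take $\mu=0$, and keep only the first spatial coordinate of the output. This preserves privacy and log-concavity, and gives $\sum_t\mathbb EG_t^2\le n\sigma^2$.

Let $W_t=Y_t\in\{0,1,-1\}$, with stationary probabilities $(1/2,1/4,1/4)$. State 0 is absorbing. The other states change sign with probability $(1-\rho)/2$, where $0\le\rho\le1$. This chain is lazy and reversible.

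Given $X_{t_0}=0$, the output is $G$. Given $X_{t_0}=1$, we have $\mathbb EW_t=\rho^{|t-t_0|}$. Since $D_2\le\varepsilon$, Cauchy–Schwarz gives the Chapman–Robbins inequality

$$\big(\mathbb E[\psi(W+G)\mid X_{t_0}=\pm1]-\mathbb E\psi(G)\big)^2\le\chi\operatorname{Var}\psi(G) \tag{10}$$

for each sign. When $\rho=0$, averaging over the two signs shows that (10) also holds for a vector $W$ of independent uniform signs.

**Part 1.** Take $W$ to be such a vector. If $G$ were supported on a hyperplane, the law of $W+G$ would not be absolutely continuous with respect to that of $G$. So $G$ has a log-concave density $q$ on $\mathbb R^n$.

The varentropy theorem of Nguyen and Wang states that $\operatorname{Var}(\log q(G))\le n$ for every such density (Fradelizi et al., 2015, Theorem 2.3). Write $\mathsf h$ for differential entropy and $\mathrm{MI}$ for mutual information. By (10) with $\psi=-\log q$, and Gibbs' inequality,

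$$\sqrt{\chi n}\ge\mathsf h(W+G)-\mathsf h(G)=\mathrm{MI}(W;Z)\ge\sum_t\mathrm{MI}(W_t;Z_t).$$

The last step uses independence of the $W_t$. Pinsker's inequality and Cauchy–Schwarz give

$$\mathrm{MI}(W_t;Z_t)\ge\tfrac12\,\mathbb E\big(\mathbb E[W_t\mid Z_t]\big)^2\ge\frac{\operatorname{Cov}(W_t,Z_t)^2}{2\operatorname{Var}Z_t}=\frac1{2(1+\operatorname{Var}G_t)} .$$

By convexity the sum is at least $n/(2(1+\sigma^2))$, which proves the claim.

**Part 2.** Take $\rho=1$ and $\psi(z)=\sum_tz_t$. Then (10) gives $n^2\le\chi n\sigma^2$.

**Part 3.** For independent uniform signs $W$, the max divergence bound gives $\mathrm{Law}(G+W)\ge e^{-\varepsilon}\mathrm{Law}(G)$ as measures. Convolving repeatedly, the sum $W^{(k)}$ of $k$ independent copies satisfies

$$\mathrm{Law}(G+W^{(k)})\ge e^{-k\varepsilon}\mathrm{Law}(G).$$

Let $\omega=\sqrt{1+\sigma^2}$ and $\psi(z)=\exp(-\|z\|_2^2/\omega^2)$. By Jensen's inequality, $\mathbb E\psi(G)\ge e^{-n}$.

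Each coordinate of $W^{(k)}$ lies on a lattice of spacing 2 and has atoms of size at most $k^{-1/2}$. The sum of $e^{-x^2/\omega^2}$ over any translate of that lattice is at most $2\omega$. Conditioning on $G$ gives $\mathbb E\psi(G+W^{(k)})\le(2\omega/\sqrt k)^n$.

For $k=\lceil4e^4\omega^2\rceil\le220\omega^2$, this is at most $e^{-2n}$. Hence $k\varepsilon\ge n$, as required.

**Part 4.** For a dyadic interval $I$ with $|I|\ge2$, let $e_I=(\mathbf 1_{I^-}-\mathbf 1_{I^+})/\sqrt{|I|}$. Take $t_0=\min I$ and $\rho=2^{-2/|I|}$. Then

$$\mathbb E[\langle e_I,W\rangle\mid X_{t_0}=1]=\frac1{2\sqrt{|I|}}\sum_{0\le t<|I|/2}\rho^t\ge\frac{\sqrt{|I|}}8 .$$

By (10), $\operatorname{Var}\langle e_I,G\rangle\ge|I|/(64\chi)$. The $e_I$ are orthonormal, so summing over the $J$ levels gives $n\sigma^2\ge nJ/(64\chi)$. ∎

**Dropping smoothness.** Keep the same normalization. By averaging over sign vectors, some $v\in\{\pm1\}^n$ has $\operatorname{Var}\langle v,G\rangle\le n\sigma^2$. Replace the states $\pm1$ by a deterministic cycle of length $n$, whose state $t$ is located at $(v_t/2,(t+1)/(2n))$. The stationary probabilities are at least $1/(2n)$.

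These locations are distinct, so a basic secret at time 0 can force the first coordinates of $W$ to equal $v/2$. Comparing it with $X_0=0$, using $\psi(z)=\langle v,z\rangle$ as in (10), gives $\sigma^2\ge n/(4\chi)$.
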